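# On the Physical Realizability of Bilinear QSDEs by Finite-Level Quantum Systems with Additional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a boundary case, which bilinear quantum stochastic differential equations (QSDEs) can be implemented exactly by a finite-level open quantum system when additional levels and vacuum noises are allowed. Let $\lambda$ be the exponential growth rate, in operator norm, of the fundamental matrix of the QSDE. It is shown that $\lambda<0$ is sufficient and $\lambda\le 0$ is necessary. The same threshold applies when only the mean response of a minimal bilinear system has to be reproduced. For antisymmetric $s\times s$ noise matrices $B_j$ and drift matrix $A$, the inequality $A+A^T+\sum_jB_jB_j^T<0$ implies $\lambda<0$. The two conditions are equivalent when the $B_j$ generate $\mathfrak{so}(s)$.

## I. Introduction

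A coherent controller is designed as a state space model, which must then be implemented as an open quantum system. For linear models this step is always possible: James, Nurdin and Petersen showed that any strictly proper linear system becomes physically realizable once enough vacuum noises are added [1, Lemma 5.6]. The least number of such noises was found in [2].

The corresponding models for finite-level systems are the bilinear QSDEs
$$dx=(A_0+Ax)\,dt+\sum_{j=1}^{d}B_jx\,dW_j, \tag{1}$$
where $A_0\in\mathbb R^s$, $A,B_j\in\mathbb R^{s\times s}$, and the $W_j$ are the $d=2m$ quadratures of $m$ Boson fields. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [3], [4] characterized when (1) preserves the commutation and anticommutation relations of $SU(n)$, and when it is physically realizable. Their conditions require $s=n^2-1$ and are equalities involving the structure constants, so a designed controller will rarely meet them. The recent structure theory in [5], and the test for Lindblad equations in [6], also fix the dimension and the operator basis in advance.

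The question considered here is the finite-level counterpart of [1]: when can (1) be implemented if levels and noises may be added freely? The answer cannot be "always", because finite-level observables are bounded. The main result, Theorem 1, is that boundedness is the only obstruction, apart from a marginal case. A realizable QSDE has a fundamental matrix that is bounded in operator norm, and exponential decay of that norm implies realizability for every $A_0$. Theorem 2 turns this into a matrix inequality for antisymmetric $B_j$, which is sharp when they generate $\mathfrak{so}(s)$.

The closest earlier work with free dimension is the completely positive realization theory of Monràs and Winter [7]. It concerns discrete-time classical processes, and its criterion is the existence of a suitable semidefinite representable cone. The use of strict stability to obtain a finitely generated invariant cone is familiar from positive realization [8]. Two further difficulties arise for (1). The matrices $B_j$ must be implemented exactly by commutators. Moreover, the input quadratures do not commute, so they cannot be measured and processed classically without extra noise. The proofs borrow a measurement and feedback generator of the kind introduced in [9], quasicentral approximate units [10], and the idea of interpolating between row and column bounds [11].

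Section II collects two facts on completely positive maps and Lindblad generators. Section III defines realizability with additional noise and the exponent $\lambda$. The realization theorem is proved in Section IV, and the explicit condition in Section V. Section VI concludes.

## II. Lindblad Generators

A *tuple* is a column $X$ of $s$ Hermitian operators on a finite-dimensional Hilbert space, and $\|X\|=\max_l\|X_l\|$. Real $s\times s$ matrices act on the index $l$, while linear maps of operators act on each entry. These two actions commute. Identity operators are often suppressed. The *numerical range* of $X$ is the convex set of vectors $\sigma(X)\in\mathbb R^s$, where $\sigma$ runs over all states. The standard basis of $\mathbb R^s$ is $e_1,\dots,e_s$, and UCP stands for unital completely positive.

**Lemma 1.** *If the numerical range of $X$ contains all the points $\pm\rho e_l$, where $\rho>0$, then every tuple $Y$ with $\|Y\|\le\rho/s$, on any space, equals $\Psi(X)$ for some UCP map $\Psi$.*

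*Proof:* Choose states with $\sigma_l^\pm(X)=\pm\rho e_l$, and put $\Psi=\sum_{l,\pm}\sigma_l^\pm(\cdot)\big(\frac1{2s}\pm\frac{Y_l}{2\rho}\big)$. ∎

A *Lindblad generator* is a map $\mathrm i[H,\cdot]+\Psi-\frac12\{\Psi(I),\cdot\}$ with $H$ Hermitian and $\Psi$ completely positive. These maps form a convex cone. For a vector $c$ of Hermitian operators and a Hermitian matrix $K$, define
$$\mathcal D^K_c(X)=\sum_{j,k}K_{jk}\Big(c_jXc_k-\tfrac12\{c_jc_k,X\}\Big).$$
This is a Lindblad generator if $K\ge0$. If $K$ is real, it equals $\frac12\sum K_{jk}b_jb_k$, where $b_j=\mathrm i[c_j,\cdot]$. Throughout,
$$J=\begin{pmatrix}0&I_m\\-I_m&0\end{pmatrix},\qquad \Omega=I+\mathrm iJ .$$

**Lemma 2.** *Let $c$ and $p$ be vectors of $d$ Hermitian matrices. Put $b_j=\mathrm i[c_j,\cdot]$ and $D_j=\mathrm i[p_j,\cdot]$. For every $\eta>0$, the map*
$$\mathcal D^{\mathrm iJ}_p+\tfrac12\sum_j\Big(b_j^2+\eta D_j^2+(1+\eta^{-1})(b_j-D_j)^2\Big) \tag{2}$$
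*is the sum of $\mathcal D_c^\Omega$ and a Lindblad generator.*

*Proof:* With respect to the vector $(p,c-p)$, the maps (2) and $\mathcal D_c^\Omega$ have coefficient matrices
$$\begin{pmatrix}(1+\eta)I+\mathrm iJ&I\\ I&(2+\eta^{-1})I\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\Omega&\Omega\\ \Omega&\Omega\end{pmatrix}.$$
Their difference is
$$\begin{pmatrix}\eta I&-\mathrm iJ\\-\mathrm iJ&\eta^{-1}I\end{pmatrix}+\begin{pmatrix}0&0\\0&I-\mathrm iJ\end{pmatrix}.$$
Both terms are nonnegative, since $\mathrm iJ$ is Hermitian with eigenvalues $\pm1$. ∎

Suppose that the $p_j$ commute, and put $S_j=\frac12\{p_j,\cdot\}$. Then all the $S_j$ and $D_k$ commute. Left and right multiplication by $p_j$ are $S_j-\frac{\mathrm i}2D_j$ and $S_j+\frac{\mathrm i}2D_j$. Therefore
$$\mathcal D_p^{\mathrm iJ}=-\sum_{j,k}J_{jk}S_jD_k,\qquad \{p_j^2,\cdot\}=2S_j^2-\tfrac12D_j^2. \tag{3}$$

## III. Physical Realizability with Additional Noise

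The standard facts of quantum stochastic calculus used below are in [12], [13]. The Itô table is $dW_j\,dW_k=\Omega_{jk}\,dt$, and the scattering matrix is the identity. Write the coupling operators of an $n$-level system as $L_k=c_{m+k}-\mathrm ic_k$ with $c_j$ Hermitian. Its observables and output fields then obey
$$dX=\big(\mathrm i[H,X]+\mathcal D_c^\Omega X\big)dt+\sum_j\mathrm i[c_j,X]\,dW_j,\qquad dW^{\rm out}=2Jc\,dt+dW. \tag{4}$$
Any Lindblad generator can be added to the drift by changing $H$ and coupling further vacuum fields through the Kraus operators of its completely positive part.

**Definition 1.** The QSDE (1) is *realizable* (by a finite-level system with additional noise) if there exist an integer $n$, a tuple $X$ on $\mathbb C^n$ with $I,X_1,\dots,X_s$ linearly independent, Hermitian matrices $c_1,\dots,c_d$, and a Lindblad generator $\mathcal M$ such that
$$\mathrm i[c_j,X]=B_jX,\qquad (\mathcal D^\Omega_c+\mathcal M)X=A_0+AX. \tag{5}$$

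If $V$ denotes the added fields and $c'$ their couplings, this says that
$$dX=(A_0+AX)\,dt+\sum_jB_jX\,dW_j+\sum_k\mathrm i[c'_k,X]\,dV_k. \tag{6}$$
Thus (1) is changed only by terms in the new noises, as in [1]. The tuple $X$ is an affine function of the Gell-Mann variables of a system that preserves the $SU(n)$ relations. The setting of [3], [4] is the case where $X$ consists of the Gell-Mann matrices and $\mathcal M=\mathrm i[H,\cdot]$.

The *fundamental matrix* of (1) is the solution of
$$d\Phi_t=\Big(A\,dt+\sum_jB_j\,dW_j\Big)\Phi_t,\qquad\Phi_0=I.$$
Its entries are symmetric operators on the span of the exponential vectors $e(\alpha)$ in Fock space. They are determined by
$$\langle e(\alpha),\Phi_t\,e(\alpha')\rangle=\langle e(\alpha),e(\alpha')\rangle\,\Phi_t[u],\qquad u=\big(\alpha'+\bar\alpha,\,-\mathrm i(\alpha'-\bar\alpha)\big), \tag{7}$$
where $\Phi_t[u]$ is the transition matrix of $\dot x=(A+\sum_ju_jB_j)x$. The case $\alpha=\alpha'$ is a coherent input with an arbitrary real amplitude $u$. The cocycle identity $\Phi_{t+r}=\Phi^{(r)}_t\Phi_r$ holds, where $\Phi_t^{(r)}$ is a copy of $\Phi_t$ acting on the noise after time $r$.

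**Definition 2.** Let $\|\Phi_t\|\in[0,\infty]$ be the largest operator norm of an entry of $\Phi_t$. The *operator growth rate* of (1) is
$$\lambda=\inf\{a\in\mathbb R:\ \textstyle\sup_{t\ge0}e^{-at}\|\Phi_t\|<\infty\},$$
with $\inf\emptyset=\infty$.

This number does not depend on $A_0$ or on the coordinates. Replacing $A$ by $A+aI$ replaces $\lambda$ by $\lambda+a$.

## IV. The Realization Theorem

The realization will have three parts. A *frame*, carrying the group generated by the $B_j$, gives the first equation of (5) exactly. A *cell* stores the noncommuting input over a short time. A *memory* holds used cells until their contribution has decayed.

In Lemmas 3–6 it is assumed that $\lambda<0$. Fix $\beta>0$ with $\lambda<-2\beta$, so that $\Phi'_t=e^{2\beta t}\Phi_t$ is bounded uniformly in $t$. Put
$$Z=A+\beta I-\tfrac12\sum_jB_j^2 .$$
For a tuple $Y$, write $(\Phi'_tY)_l=\sum_{l'}Y_{l'}\otimes(\Phi'_t)_{ll'}$. Let $\mathcal K$ consist of all pairs $(w,Y)$, with $w$ a Hermitian operator on the space of $Y$, such that
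$$w\otimes I\pm(\Phi_t'Y)_l\ge0\qquad\text{for all }t\ge0\text{ and all }l. \tag{8}$$
On each space, $\mathcal K$ is a closed convex cone. It is preserved by completely positive maps, in particular by tensoring with a positive operator, and by increasing $w$. Let $|Y|$ be the least $a$ with $(aI,Y)\in\mathcal K$. This is a norm, and
$$\|Y\|\le|Y|\le C_0\|Y\| \tag{9}$$
with $C_0$ independent of the space.

**Lemma 3.** *Let $(w,Y)\in\mathcal K$ act on $\mathfrak h$, and let $\mathfrak F_r$ be the Fock space over $[0,r]$.*

*i. For every linear map $M$ from a finite-dimensional space into $\mathfrak h\otimes\mathfrak F_r$, the pair $\big(M^\dagger(w\otimes I)M,\ M^\dagger(\Phi_r'Y)M\big)$ lies in $\mathcal K$.*

*ii. The closure $G$ of the group generated by the matrices $e^{\theta B_j}$, $\theta\in\mathbb R$, is compact, and $(w,gY)\in\mathcal K$ for all $g\in G$.*

*Proof:* For (i), write (8) at time $t+r$, use the cocycle identity, and compress by $M\otimes I$.

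For (ii), let $M$ attach a coherent state with $u_j=\theta/r$ and the other amplitudes zero. By (7), the pair $(w,e^{r(A+2\beta I)+\theta B_j}Y)$ lies in $\mathcal K$. Letting $r\to0$ gives the invariance. In particular $G$ preserves the norm $|\cdot|$ on $\mathbb R^s$, so it is compact. ∎

For $g\in G$ write $Z^g=g^{-1}Zg$ and $B_j^g=g^{-1}B_jg$.

**Lemma 4.** *Let $p_1,\dots,p_d$ be commuting Hermitian operators on $\mathfrak h$, let $g\in G$ and $\eta>0$, and put*
$$\mathcal R_g=\tfrac12\sum_j\Big(\eta D_j^2+(1+\eta^{-1})(B_j^g-D_j)^2\Big).$$
*Then $\mathcal K$ is forward invariant under*
$$\dot Y=\big(Z^g+\beta-\mathcal D_p^{\mathrm iJ}+\mathcal R_g\big)Y,\qquad \dot w=\Big(-\mathcal D_p^{\mathrm iJ}+\tfrac{1+\eta+\eta^{-1}}2\sum_jD_j^2\Big)w. \tag{10}$$

*Proof:* By Lemma 3(ii) one may take $g=I$. Call a linear map on pairs *tangent* if its semigroup preserves $\mathcal K$. By the product formula, sums of tangent maps are tangent, and $\mathcal T$ is tangent whenever maps of the form $\mathrm{id}+r\mathcal T+O(r^2)$ preserve $\mathcal K$. Only the action on $Y$ is displayed below. The action on $w$ is obtained by replacing $A+2\beta I$ and the $B_j$ by zero. Put $E_j=B_j-D_j$ and $p_k'=\sum_jJ_{jk}p_j$, and let $S'_k,D'_k$ be the maps associated with $p'_k$.

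Let $\mathbf 0$ be the vacuum and $\mathbf 1_k=W_k(r)\mathbf 0$. Differentiating (7) gives, up to $O(r^2)$,
$$\langle\mathbf 0,\Phi'_r\mathbf 0\rangle=I+r(A+2\beta I),\qquad\langle\mathbf 0,\Phi_r'\mathbf 1_k\rangle=r\sum_j\Omega_{jk}B_j,\qquad\langle\mathbf 1_j,\Phi'_r\mathbf 1_k\rangle=r\Omega_{jk}I .$$
Apply Lemma 3(i) with $M=(I-\frac r2\sum_jp_j^2)\otimes\mathbf 0+\mathrm i\sum_kp_k\otimes\mathbf 1_k$. It follows that
$$Y\mapsto(A+2\beta I)Y+\mathcal D^\Omega_pY+\mathrm i\sum_{j,k}\Omega_{jk}\big(B_jYp_k-p_jB_kY\big)$$
is tangent. The last term is $(-\sum_jB_jD_j+2\sum_kS_k'B_k)Y$. By (3), this tangent map equals
$$Z+\beta-\mathcal D_p^{\mathrm iJ}+\tfrac12\sum_kE_k^2+2\sum_kS'_kE_k. \tag{11}$$

The last sum is removed by measurement and feedback. The maps $E_k$, $S_k'$ and $\{p_k'^2,\cdot\}$ commute. Each generates a group that preserves $\mathcal K$ for all real times, since its elements are composed of elements of $G$ and maps $M^\dagger(\cdot)M$. The same therefore holds for $\mathcal N_k=\eta^{-1/2}E_k-2\eta^{1/2}S'_k$. Averaging $e^{\theta\mathcal N_k}$ over a Gaussian $\theta$ shows that $\frac12\mathcal N_k^2$ is tangent. Hence so is
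$$\tfrac12\mathcal N_k^2-\eta\{p_k'^2,\cdot\}=\tfrac1{2\eta}E_k^2-2S_k'E_k+\tfrac\eta2D_k'^2 .$$
Add these maps to (11). Since $J$ is orthogonal, $\sum_kD_k'^2=\sum_jD_j^2$, and the result is (10). ∎

Lemma 2 will call for the dynamics (10) with the opposite sign of $\mathcal R_g$. The next lemma constructs a cell on which this change of sign costs less than the margin $\beta$.

The Lie algebra of $G$ has a basis $T_1,\dots,T_q$ with $e^{\pi T_a}=I$, because each of its elements is tangent to a torus in $G$. (The case $q=0$ is allowed.) Define continuous real functions $\ell_{ja}$ by $B_j^g=\sum_a\ell_{ja}(g)T_a$. They satisfy
$$\ell_{ja}(e^{\theta B_j}g)=\ell_{ja}(g). \tag{12}$$
For an integer $N_0$, let $\mathfrak c$ have the orthonormal basis $|\nu\rangle$, $\nu\in\{1,\dots,N_0\}^q$. Define commuting operators on $\mathfrak c$ by
$$p_j(g)|\nu\rangle=\Big(\sum_a\ell_{ja}(g)\nu_a\Big)|\nu\rangle .$$
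On tuples over any space $\mathfrak c\otimes\mathfrak h$, put
$$\mathcal G_g=Z^g-\mathcal D^{\mathrm iJ}_{p(g)}-\mathcal R_g, \tag{13}$$
where $\mathcal R_g$ is formed with $p=p(g)$.

**Lemma 5.** *There exist $\eta,\tau>0$, $\varrho\in(0,1)$, an integer $N_0$, a unit vector $\psi\in\mathfrak c$, and an $s\times s$ array $U$ of Hermitian operators on $\mathfrak c$ with $\langle\psi,U\psi\rangle=I$, such that the following holds. For every tuple $Y$, every word $\mathbf h=(h_1,\dots,h_k)$ in $G$, and every $\varepsilon>0$ with $k\varepsilon\le\tau$, the tuple*
$$Y_{\mathbf h}=e^{\varepsilon\mathcal G_{h_k}}\cdots e^{\varepsilon\mathcal G_{h_1}}(UY)$$
*satisfies $|Y_{\mathbf h}|\le3|Y|$. If $k\varepsilon=\tau$, then $|Y_{\mathbf h}|\le\varrho|Y|$.*

*Proof:* Assume $|Y|\le1$.

*Step 1: a symbol calculus.* For $\xi\in\mathbb R^q$ put
$$f(\xi)=e^{\xi_1T_1/2}\cdots e^{\xi_qT_q/2}\,e^{\xi_qT_q/2}\cdots e^{\xi_1T_1/2}.$$
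This is a $G$-valued trigonometric polynomial, with a finite frequency set $\Lambda\subset\mathbb Z^q$. The product is symmetric, so $f(\xi)=\exp(\sum_a\xi_aT_a)+O(|\xi|^3)$.

Let $F$ be a real scalar or matrix trigonometric polynomial with Fourier coefficients $\hat F$, and let $\omega$ be a real antisymmetric bilinear form on $\mathbb R^q$. Define
$$[F]_\omega=\sum_{\nu,\nu'}e^{\mathrm i\omega(\nu,\nu')}\,\hat F(\nu-\nu')\otimes|\nu\rangle\langle\nu'| .$$
The entries of $[F]_\omega$ are Hermitian. Their norms are at most $\sum_\zeta\|\hat F(\zeta)\|$, whatever $\omega$ and $N_0$ are.

The map $D_j$ acts on the symbol $F$ as $\partial_j=\sum_a\ell_{ja}(g)\,\partial/\partial\xi_a$. The map $\mathcal D^{\mathrm iJ}_{p(g)}$ multiplies $|\nu\rangle\langle\nu'|$ by $\mathrm i\omega_g(\nu,\nu')$, where $\omega_g$ is the antisymmetric form with matrix $\ell(g)^TJ\ell(g)$. Consequently,
$$e^{t(Z^g-\mathcal D^{\mathrm iJ}_{p(g)}\pm\mathcal R_g)}\,[F]_\omega Y=\big[e^{t(Z^g\pm R_g)}F\big]_{\omega-t\omega_g}Y, \tag{14}$$
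where $R_g=\frac12\sum_j\big(\eta\partial_j^2+(1+\eta^{-1})(B_j^g-\partial_j)^2\big)$. These operators create no new frequencies. Since $\partial_jf(0)=B_j^g$ and $\partial_j^2f(0)=(B_j^g)^2$,
$$(R_gf)(0)=\tfrac\eta2\sum_j(B_j^g)^2. \tag{15}$$

*Step 2: a weighted bound on the error.* Let $\bar R$ be any convex combination of the $R_g$. By (9) and (15), $\eta$ can be fixed so that $2|(\bar Rf)(0)Y|\le\beta/8$ for all such $\bar R$ and $Y$. Write
$$\bar Rf=(\bar Rf)(0)+\sum_{\zeta\in\Lambda}\big(M_\zeta(1-\cos\zeta\cdot\xi)+M_\zeta'\sin\zeta\cdot\xi\big).$$
The real matrices $M_\zeta,M'_\zeta$ are bounded uniformly in $\bar R$.

The operator $[\cos\zeta\cdot\xi]_\omega+\mathrm i[\sin\zeta\cdot\xi]_\omega$ is the compression of a unitary weighted shift on $\ell^2(\mathbb Z^q)$. The spectral theorem therefore gives, for every $\delta>0$,
$$[1-\cos\zeta\cdot\xi]_\omega\ge0,\qquad\pm[\sin\zeta\cdot\xi]_\omega\le\delta+\delta^{-1}[1-\cos\zeta\cdot\xi]_\omega .$$
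If $\pm Q\le Q'$ and $|Y'|\le a$, then $(aQ',Q\otimes Y')\in\mathcal K$, because this pair is the sum of the two pairs $\frac12(Q'\pm Q)\otimes(a,\pm Y')$. Apply this to each term of $\bar Rf$, with $\delta$ small. With $v(\xi)=\sum_{\zeta\in\Lambda}(1-\cos\zeta\cdot\xi)$, one obtains
$$\big(\tfrac\beta4+\kappa[v]_\omega,\ -2[\bar Rf]_\omega Y\big)\in\mathcal K \tag{16}$$
for a constant $\kappa>0$ independent of $\bar R$, $\omega$, $N_0$ and $Y$.

*Step 3: contraction.* Let $\tau$ be small enough that $1-\tau\kappa v\ge0$, and put $F_0=(1-\tau\kappa v)f$. The operator $[F]_0$ is the average over the torus of $F(\xi)\otimes|\xi\rangle\langle\xi|$, where $|\xi\rangle=\sum_\nu e^{-\mathrm i\nu\cdot\xi}|\nu\rangle$. Since $|f(\xi)Y|\le1$,
$$\big([1-\tau\kappa v]_0,\ [F_0]_0Y\big)\in\mathcal K. \tag{17}$$

Let $t=k\varepsilon\le\tau$, and let $\bar Z,\bar R$ be the averages of $Z^g,R_g$ along the word $\mathbf h$. By (14), the successive maps $e^{\varepsilon\mathcal G_g}$ send $[F_0]_0Y$ to $[F]_\omega Y$ for some $\omega$, where
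$$F=F_0+t(\bar Z-\bar R)f+O(\tau^2).$$
Now evolve (17) along the same word by (10). By Lemma 4 and (14), this gives a pair $([w']_\omega,[F']_\omega Y)\in\mathcal K$ with the same $\omega$, where
$$w'=1-\tau\kappa v+O(\tau^2),\qquad F'=(1+\beta t)F+2t\bar Rf+O(\tau^2).$$
These expansions take place in a fixed finite-dimensional space of trigonometric polynomials. Their remainders are therefore uniform in $\mathbf h$, $\varepsilon$ and $N_0$.

Add $t$ times (16) to this pair, and use $(\tau-t)[v]_\omega\ge0$ and (9). The result is
$$(1+\beta t)\,\big|[F]_\omega Y\big|\le1+\beta t/4+O(\tau^2).$$
Fix $\tau<1/\beta$ so small that $|[F]_\omega Y|\le2$ for $t\le\tau$, and $|[F]_\omega Y|\le1-\beta\tau/2$ for $t=\tau$.

Finally, let $\psi$ be the normalized sum of all the $|\nu\rangle$. The real matrix $M_0=\langle\psi,[F_0]_0\psi\rangle$ tends to $F_0(0)=I$ as $N_0\to\infty$. By (9), $N_0$ can be fixed so that $|M_0^{-1}Y|\le(1+\beta\tau/4)|Y|$ for all tuples. Take $U=[F_0]_0M_0^{-1}$ and $\varrho=(1-\beta\tau/2)(1+\beta\tau/4)$. ∎

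The data of Lemma 5 are fixed from now on. The next lemma closes the cell dynamics on finitely many tuples.

**Lemma 6.** *For every $\delta>0$ there exist a tuple $Y$ on a space $\mathfrak c\otimes\mathfrak h$ whose numerical range contains all $\pm e_l$, a number $\varepsilon>0$, finitely many UCP maps $\Psi_h$ on the operators of this space, and continuous real functions $\theta_h$ on $G$, such that*
$$\Big\|\varepsilon^{-1}\sum_h\theta_h(g)^2\big(\Psi_h(Y)-Y\big)-\mathcal G_gY\Big\|\le\delta\qquad\text{for all }g\in G. \tag{18}$$

*Proof:* Let $Y^0$ be the diagonal tuple with joint spectrum $\{\pm e_l\}$. The maps $\mathcal G_g$ are bounded and continuous in $g$, uniformly in $\mathfrak h$. Choose a fine finite net in $G$, a partition of unity $\sum_h\theta_h^2=1$ with each $\theta_h$ supported near the net point $h$, and a large integer $N$. With $\varepsilon=\tau/N$ one then has
$$\Big\|\varepsilon^{-1}\sum_h\theta_h(g)^2(e^{\varepsilon\mathcal G_h}-\mathrm{id})-\mathcal G_g\Big\|\le\frac{\delta}{3|Y^0|}\qquad\text{for all }g\in G. \tag{19}$$
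All words below have their letters in this net.

Call $Y^0$ the memory of generation $0$. The memories of generation $k+1$ are the tuples $Y'_{\mathbf h}$, where $Y'$ is a memory of generation $k$ and $\mathbf h$ has length $N$. By Lemma 5, a memory of generation $k$ satisfies $|Y'|\le\varrho^k|Y^0|$. Choose $k_*\ge1$ with $\varrho^{k_*}|Y^0|\le1/s$.

Let $Y$ be the direct sum of all $Y'_{\mathbf h}$ with $Y'$ of generation less than $k_*$ and $\mathbf h$ of length less than $N$, including the empty word. This is a finite sum, and $\|Y\|\le3|Y^0|$. Each memory $Y'$ of generation less than $k_*$ is the compression by $\psi$ of the summand $UY'$. In particular, the numerical range of $Y$ contains that of $Y^0$.

The map $e^{\varepsilon\mathcal G_h}$ appends the letter $h$ to the word of a summand. The outcome is another summand, a memory of generation less than $k_*$, or a memory of generation $k_*$. In each case it is a UCP image of $Y$, by Lemma 1 in the last case. The direct sum of these UCP maps is a UCP map $\Psi_h$ with $\Psi_h(Y)=e^{\varepsilon\mathcal G_h}Y$. Now (19) gives (18). ∎

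**Theorem 1.** *Consider the QSDE (1).*

*i. If it is realizable, then $\sup_t\|\Phi_t\|<\infty$. In particular, $\lambda\le0$.*

*ii. If $\lambda<0$, it is realizable for every $A_0$. The numerical range of $X$ can be made to contain any given bounded set. For any given real matrix $C$ with $s$ columns and an even number of rows, one can also arrange that some of the added fields have the output $dV^{\rm out}=\gamma CX\,dt+dV$ for some $\gamma>0$.*

*Proof:* (i) Average the solution $X(t)$ of (6) over an initial state $\sigma$ and the vacuum of $V$. This gives operators of norm at most $\|X\|$ on the Fock space of $W$. Their matrix elements between exponential vectors, normalized as in (7), solve $\dot x=A_0+(A+\sum_ju_jB_j)x$ with $x(0)=\sigma(X)$. Subtracting the results for two states shows that the entries of $\Phi_t(\sigma(X)-\sigma'(X))$ have norm at most $2\|X\|$. The vectors $\sigma(X)-\sigma'(X)$ span $\mathbb R^s$, because $I,X_1,\dots,X_s$ are linearly independent.

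(ii) *The frame.* Take $Y$ from Lemma 6, with $\delta$ to be chosen. On $L^2(G)\otimes\mathfrak c\otimes\mathfrak h$ consider the multiplication operators $X^\infty(g)=gY$, $p_j(g)$ and $\theta_h(g)$. Let $\mathrm ic_j^\infty$ be differentiation along $g\mapsto e^{\theta B_j}g$. Then $c_j^\infty$ is self-adjoint and, using (12),
$$\mathrm i[c_j^\infty,X^\infty]=B_jX^\infty,\qquad[c_j^\infty,p_j]=0. \tag{20}$$

By the Peter–Weyl theorem, there are finite rank projections $P_1\le P_2\le\cdots$ on $L^2(G)$ that commute with translations and converge strongly to $I$. Choose $k_0$ and a unit vector $\chi$ in the range of $P_{k_0}$ such that the matrix $\int g\,|\chi(g)|^2dg$ is close to $I$. Take it so close that its image of the convex hull of $\{\pm e_l\}$ contains all $\pm e_l/2$.

The theorem on quasicentral approximate units [10] gives the following. For any finite set of bounded operators, there is a finite convex combination $\varphi$ of the $P_k$, $k\ge k_0$, whose commutators with those operators are as small in norm as desired. Apply this to multiplication by the functions $\ell_{ja}$ and $\theta_h$. Let $P$ be the largest projection occurring in $\varphi$. On the finite-dimensional space $PL^2(G)\otimes\mathfrak c\otimes\mathfrak h$ define
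$$X=\varphi X^\infty\varphi,\qquad c_j=c_j^\infty P,\qquad\tilde p_j=Pp_jP,\qquad\tilde\theta_h=P\theta_hP .$$
Since $\varphi$ and $P$ commute with translations, (20) gives $\mathrm i[c_j,X]=B_jX$ and $[c_j,\tilde p_j]=0$ exactly. Since $\varphi\chi=\chi$, the numerical range of $X$ contains all $\pm e_l/2$.

*The generator.* Let $\mathcal L$ be the map (2), formed with $c$ and $\tilde p$, plus the Lindblad generator
$$\varepsilon^{-1}\sum_h\Big(\tilde\theta_h(\mathrm{id}\otimes\Psi_h)(\cdot)\tilde\theta_h-\tfrac12\{\tilde\theta_h^2,\cdot\}\Big).$$
By Lemma 2, $\mathcal L-\mathcal D_c^\Omega$ is a Lindblad generator.

In $\mathcal LX$, each $b_j$ commutes with $\mathrm i[\tilde p_j,\cdot]$ and may therefore be replaced by $B_j$. The operators $c_j$, whose norms grow with $P$, then no longer appear. For a multiplication operator $a$ one has $(PaP)\varphi=\varphi a+P[a,\varphi]$, together with the adjoint identity. Applying these a fixed number of times shows that $\mathcal LX-\varphi\,\Xi\,\varphi$ tends to zero with the commutators, where
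$$\Xi(g)=g\Big(\tfrac12\sum_j(B_j^g)^2+\mathcal D^{\mathrm iJ}_{p(g)}+\mathcal R_g+\varepsilon^{-1}\sum_h\theta_h(g)^2(\Psi_h-\mathrm{id})\Big)Y .$$
By (13) and (18), $\Xi(g)=(A+\beta I)gY+O(\delta)$, with a constant depending only on the matrix group $G$. Choosing first $\delta$ and then $\varphi$ gives
$$\mathcal LX=(A+\beta I)X+E,\qquad\|E\|\le\frac{\beta}{8s}.$$

*The exact correction.* Couple the output fields through $c'=-\frac{\gamma_0}2JCX$, with $J$ and $\Omega$ of the appropriate size. Take $\gamma_0>0$ so small that $\|\mathcal D_{c'}^\Omega X\|\le\beta/(8s)$. Take $\rho>0$ so large that $\|A_0\|/\rho\le\beta/(4s)$. By Lemma 1 there is a UCP map with
$$\Psi(X)=\beta^{-1}\big(A_0/\rho-E-\mathcal D^\Omega_{c'}X\big).$$
Therefore
$$\big(\mathcal L+\mathcal D_{c'}^\Omega+\beta(\Psi-\mathrm{id})\big)X=A_0/\rho+AX,$$
and the tuple $\rho X$ satisfies (5). Its numerical range contains all $\pm\rho e_l/2$. This gives the required linear independence, and it covers any given bounded set when $\rho$ is large. By (4), the output has the stated form with $\gamma=\gamma_0/\rho$. ∎

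Thus $\lambda$ is exactly the infimum of the numbers $a$ for which (1) becomes realizable with $A-aI$ in place of $A$. Both outcomes occur at $\lambda=0$: if $A$ and all $B_j$ vanish, then (1) is realizable precisely when $A_0=0$.

The threshold cannot be improved by giving up the state equation. The *mean response* of (1) to a coherent input of real amplitude $u$ is
$$\dot x=A_0+\Big(A+\sum_ju_jB_j\Big)x,\qquad x(0)=x_0,\qquad y=Cx. \tag{21}$$
Call (21) *minimal* if the differences of reachable states span $\mathbb R^s$ and the rows of all the matrices $C\Phi_t[u]$ span $\mathbb R^s$.

**Corollary 1.** *If $\lambda<0$, there is a finite-level system of the form (4), with added vacuum fields, an initial state and observables $O$, such that the expectation of $O(t)$ equals $y(t)$ for every coherent input. Conversely, if such a system exists and (21) is minimal, then $\sup_t\|\Phi_t\|<\infty$.*

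*Proof:* For the first claim, use Theorem 1(ii) with $O=CX$ and a state satisfying $\sigma(X)=x_0$.

For the converse, average $O(t_1+t+t_2)$ over the initial state, the added fields, and coherent inputs $u'$ and $u''$ on the first and last time intervals. This leaves operators of norm at most $\|O\|$ on the Fock space of the middle interval. Subtract the results for two choices of $(t_1,u')$, which reach states $x'$ and $\tilde x'$. The difference has the same coherent expectations as $C\Phi_{t_2}[u'']\,\Phi_t\,(x'-\tilde x')$. Coherent expectations determine all matrix elements between exponential vectors, by analyticity. Hence the latter operators have norm at most $2\|O\|$ for all $t$. Minimality then bounds every entry of $\Phi_t$. ∎

## V. An Explicit Condition

If $\lambda<\infty$, then Lemma 3(ii), applied after a shift of $A$, shows that $G$ is compact. The $B_j$ are then antisymmetric in suitable coordinates. Hence no realizable system is lost by assuming antisymmetry.

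**Theorem 2.** *Let the $B_j$ be antisymmetric, and let $2\mu$ be the largest eigenvalue of*
$$A+A^T+\sum_jB_jB_j^T. \tag{22}$$

*i. One has $\lambda\le\mu$. In particular, if (22) is negative definite, then (1) is realizable for every $A_0$.*

*ii. If $s\ge2$ and the $B_j$ generate the Lie algebra $\mathfrak{so}(s)$, then $\lambda=\mu$. In particular, if (22) has a positive eigenvalue, then (1) is not realizable for any $A_0$.*

*Proof:* (i) The matrix $\Sigma=\sum_{j,k}J_{jk}B_j^TB_k$ is real and antisymmetric. For $z\in\mathbb C$, let $\Phi^z_t$ be the fundamental matrix with the complex drift $A_z=A-\frac{\mathrm iz}2\Sigma$. Let $\xi$ be a finite sum of vectors $x\otimes e(\alpha)$ with $x\in\mathbb C^s$. In the quantum Itô formula for $\|\Phi_t^z\xi\|^2$ the noise terms cancel, since $B_j+B_j^T=0$. This leaves
$$\frac d{dt}\|\Phi_t^z\xi\|^2=\Big\langle\Phi^z_t\xi,\Big(A+A^T+\sum_jB_jB_j^T+\mathrm i(1-\operatorname{Re}z)\Sigma\Big)\Phi_t^z\xi\Big\rangle .$$
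For fixed $t$, the entries of $\Phi_t^z$ are therefore uniformly bounded on the strip $|\operatorname{Re}z|\le1$. On the line $\operatorname{Re}z=1$ their norms are at most $e^{\mu t}$.

The complex conjugate of $A_z$ is $A_{-\bar z}$. By (7), the entries of $\Phi_t^{-\bar z}$ are the adjoints of those of $\Phi_t^z$. The same bound thus holds on $\operatorname{Re}z=-1$. Matrix elements between finite combinations of exponential vectors are entire in $z$, so the three lines theorem gives $\|\Phi_t\|\le e^{\mu t}$ at $z=0$. Realizability for $\mu<0$ follows from Theorem 1(ii).

(ii) Suppose that $\lambda<\mu$. After a shift of $A$ one may assume $\lambda<0<\mu$. By Theorem 1 there is a realization with $A_0=0$. For $y\in\mathbb R^s$ write $X_y=y^TX$. Since $e^{\mathrm i\theta c_j}Xe^{-\mathrm i\theta c_j}=e^{\theta B_j}X$, every rotation in $SO(s)$ is implemented on $X$ by a unitary. Hence the largest eigenvalue $\rho$ of $X_v$ is the same for all unit vectors $v$. It is positive, because $X_{-v}=-X_v\ne0$.

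Put $P_v=\rho-X_v\ge0$, and let $\sigma_v$ be the normalized trace on the kernel of $P_v$. The vector $\sigma_v(X)$ has Euclidean length at most $\rho$ and inner product $\rho$ with $v$, so it equals $\rho v$. Every Lindblad generator satisfies $\sigma_v(\mathcal MP_v)\ge0$. Thus (5) gives
$$-\rho\,v^TAv\ \ge\ \sum_{j,k}\Omega_{jk}\,\sigma_v(c_jP_vc_k). \tag{23}$$
The diagonal terms are $\sigma_v(c_jP_vc_j)=\frac12\sigma_v(b_j^2P_v)=-\frac\rho2v^TB_j^2v$.

On the kernel of $P_v$ one has $P_vc_k=[c_k,X_v]=\mathrm iX_{B_kv}$. Let $P_v^+$ be the pseudoinverse of $P_v$, and define
$$a_v(y,y')=\operatorname{Im}\sigma_v(X_yP_v^+X_{y'}),\qquad y,y'\perp v .$$
The remaining terms of (23) add up to $-\sum_{j,k}J_{jk}\,a_v(B_jv,B_kv)$. The forms $a_v$ are antisymmetric, and $a_{gv}(gy,gy')=a_v(y,y')$ for $g\in SO(s)$.

If $s\ne3$, invariance under the stabilizer $SO(s-1)$ forces $a_v=0$. If $s=3$, then $a_v(y,y')$ is a constant multiple of $\det(v,y,y')$, so the remaining terms are odd in $v$. In either case, averaging (23) over $\pm v$ gives $v^T(A-\frac12\sum_jB_j^2)v\le0$ for all unit $v$. This means $\mu\le0$, a contradiction. The last assertion follows from Theorem 1(i). ∎

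The hypothesis of (ii) holds for generic antisymmetric matrices, already with one field. The matrix (22) is the one which the conditions of [3] equate to the anomaly term $\frac n2\Theta^+(A_0)$. Once levels and noises may be added, a strict inequality for this matrix suffices in place of all the identities involving the structure constants.

**Example 1.** Let $s=3$, let $B_1,B_2$ generate unit speed rotations about the first two axes, and let $A=\operatorname{diag}(-\frac12,-\frac12,-1)$. These are the matrices of a decaying two-level atom, and the conditions of [3] prescribe one nonzero value of $A_0$. Here $\mu=0$. For any $a>0$, every $A_0$ is realizable with the drift $A-aI$, and none is with $A+aI$.

**Example 2.** Let $A=\operatorname{diag}(-1,-5)$, $B_1=\begin{pmatrix}0&2\\-2&0\end{pmatrix}$ and $B_2=0$. The homogeneous mean decays under every coherent input, since $A+A^T<0$. The system is also mean square stable. Indeed, the sum and difference of the diagonal second moments evolve with the Hurwitz matrix $\begin{pmatrix}-2&4\\4&-10\end{pmatrix}$, and the mixed moments decay. Nevertheless (22) equals $\operatorname{diag}(2,-6)$, so no finite-level realization exists.

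**Example 3.** The hypothesis of Theorem 2(ii) cannot be dropped. Identify $\mathbb R^4$ with $\mathbb C^2$, let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and take $B_j=\frac{\mathrm i}2\sigma_j$ for $j=1,2$ and $A=-\frac14(I-\sigma_3)$. Then $A+A^\dagger+\sum\Omega_{jk}B_j^\dagger B_k=0$, so the complex fundamental matrix is an isometry and $\lambda=0$. On the other hand, $\mu=\frac14$.

## VI. Conclusions

With additional levels and vacuum noises, a bilinear QSDE has an exact finite-level realization when its operator growth rate is negative, and has none when that rate is positive. For antisymmetric noise matrices generating $\mathfrak{so}(s)$, the rate is half the largest eigenvalue of (22). Three matters are not settled here: the marginal case $\lambda=0$, the least number of levels and noises, and the largest attainable output gain $\gamma$. The construction given is finite but very large.
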